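# NONPARAMETRIC ESTIMATION IN MARKOV AND GIBBS FIELDS WITH BOUNDED INTERACTIONS: A DE FINETTI COMPARISON FOR THE WHOLE SAMPLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Roussas [16] showed that, under regularity assumptions, kernel density estimates remain consistent and asymptotically normal when independent observations are replaced by a stationary Markov process satisfying Doeblin's condition. A large literature has followed. (See, for example, [15] and [12] for time series, [17] for random fields, [18] for consistency under recurrence, and [5] for learning under Dobrushin's condition.) As a rule, this work treats one procedure at a time and assumes that distant observations are nearly independent. For Markov fields that assumption can fail, however regular the local conditional densities may be. One may therefore ask whether there is a single reason why the independent theory carries over, and whether weak dependence is part of that reason.

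A density estimate ordinarily ignores the order of the data. What matters is then the law of the sample in random order, which is exchangeable. On a general state space, the finite de Finetti theorem of Diaconis and Freedman [6] compares only $o(n^{1/2})$ of the $n$ observations with a mixture of independent samples. The closest earlier result for the whole sample is that of Han and Niles-Weed [10]. They bound the $\chi^2$ divergence from such a mixture, uniformly in $n$, when the observations are conditionally independent given latent variables and their conditional laws form, for instance, a family of bounded $\chi^2$ diameter. Related results are the contiguity theorem for independent pairs in [11] and the local limit theorem for discrete Gibbs fields in [8].

This paper obtains a two-sided comparison for interacting observations. We assume that the conditional density of each observation, given all the others, is bounded above and below relative to a common probability measure. We also assume that the total influence exerted and received by each site is bounded. These bounds need not be small, and no mixing, stationarity, smoothness or latent structure is required. Let $\xi$ be the average of the $n$ conditional densities, and let $Y$ be an independent sample of size $n$ from this random density. In section 2 it is shown that, for every permutation invariant event $B$,

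$$P(X\in B)\le e^2P(Y\in B)^{\gamma},\qquad P(Y\in B)\le e^2P(X\in B)^{\gamma}.$$

The exponent $\gamma>0$ depends only on the assumed bounds, and not on $n$ or on the state space. In particular, the result holds for Markov fields with bounded potentials on graphs of bounded degree at every fixed positive temperature, including critical points and coexistence of phases.

The remaining sections draw consequences under the same assumptions. In section 3, every symmetric estimate is shown to estimate $\xi$ at the rate which it attains, for independent data, uniformly over a convex class containing the conditional densities. In section 4, the observations falling in a small set are shown to be close in total variation to those of $Y$, and asymptotic normality is deduced. The main calculation is placed in an appendix.

Unbounded interactions, such as those of Gaussian autoregressions, are not covered. For first-order Markov processes our assumptions are stronger than Doeblin's condition, so the theorems of [16] are not special cases of ours.

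## 2. Comparison of the sample with a mixture of independent samples

Let $(E,\mathcal E,\mu)$ be a probability space, and let $X=(X_1,\dots,X_n)$ have a positive bounded density $q$ with respect to $\mu^n$. For $x\in E^n$, denote by $x^{v,z}$ the point obtained by replacing $x_v$ by $z$. Put

$$f_v(z|x)=\frac{q(x^{v,z})}{\int q(x^{v,y})\,\mu(dy)},\qquad c_{uv}=\sup_{x,y,z}|f_u(y|x^{v,z})-f_u(y|x)| .$$

Thus $f_v(\cdot|x)$ is the conditional density of $X_v$ given the other coordinates, and $c_{vv}=0$.

HYPOTHESIS (G). For some $M\ge1$ and all $v,z,x$,

(a) $M^{-1}\le f_v(z|x)\le M$;

(b) $\sum_uc_{uv}\le M$ and $\sum_uc_{vu}\le M$.

The $c_{uv}$ are supremum norm versions of Dobrushin's coefficients [7]. His uniqueness condition requires their sums to be small, whereas $M$ is arbitrary here.

For example, suppose that

$$q(x)\propto\exp\Big\{\sum_{J\subset\{1,\dots,n\}}\Phi_J(x_J)\Big\},\qquad \max_v\sum_{J\ni v}|J|\,\|\Phi_J\|_\infty\le\beta . \tag{2.1}$$

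Then $e^{-2\beta}\le f_v\le e^{2\beta}$ and $c_{uv}\le4e^{2\beta}\sum_{J\ni u,v}\|\Phi_J\|_\infty$. Hence (G) holds with $M$ depending only on $\beta$. This includes:

- Markov processes of any fixed order, homogeneous or not, with initial and transition densities bounded above and below;
- Markov fields with bounded clique potentials on lattices, trees and other graphs of bounded degree;
- summable long-range pair interactions, and mean-field interactions $n^{-1}\varphi(x_u,x_v)$ with $\varphi$ bounded.

Define

$$\xi_x(z)=n^{-1}\sum_{v=1}^nf_v(z|x),\qquad \xi=\xi_X . \tag{2.2}$$

This is the density of a new observation made at a randomly chosen site while the other sites are held fixed. Averages of this kind are familiar from Gibbs sampling [9]. The expectation $p=E\xi$ is the average marginal density of the observations.

Given $X$, let $Y_1,\dots,Y_n,W_1,\dots,W_N$ be independent with density $\xi$, where $0\le N\le Ln$. The auxiliary sample $W$ will allow us to treat statements which involve $\xi$ itself.

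THEOREM 2.1. *Comparison of the whole sample. Under (G) there is $\gamma\in(0,1]$, depending only on $M$ and $L$, with the following property. For every measurable $F:E^n\times E^N\to[0,1]$ which is symmetric in its first $n$ arguments,*

$$EF(X;W)\le e^2[EF(Y;W)]^\gamma,\qquad EF(Y;W)\le e^2[EF(X;W)]^\gamma . \tag{2.3}$$

PROOF. Here and below, $C$ denotes constants depending only on $M$ and $L$. Let $v_1,\dots,v_n$ be a uniformly random ordering of the sites, independent of $(X,Y,W)$. Define

$$H_r=EF(X_{v_{r+1}},\dots,X_{v_n},Y_1,\dots,Y_r;W),\qquad 0\le r\le n. \tag{2.4}$$

Then $H_0=EF(X;W)$ and $H_n=EF(Y;W)$. Theorem 1 of the appendix gives, for $1\le r\le n$ and every real $k\ge2$,

$$C^{-1}H_r\le H_{r-1}\le CH_r,\qquad |H_{r-1}-H_r|\le Ck(rn)^{-1/2}H_r^{1-1/k}. \tag{2.5}$$

If one $H_r$ vanishes, they all do. Otherwise set $\ell_r=2-\log H_r\ge2$ and take $k=\ell_r$, so that $H_r^{-1/k}\le e$. Since $H_{r-1}/H_r$ is bounded away from zero,

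$$|\ell_{r-1}-\ell_r|\le C\,|H_{r-1}/H_r-1|\le C\ell_r(rn)^{-1/2}.$$

The first part of (2.5) also gives $|\ell_{r-1}-\ell_r|\le C$, so $\ell_{r-1}/\ell_r$ is bounded away from zero. Therefore

$$|\log\ell_{r-1}-\log\ell_r|\le C(rn)^{-1/2}.$$

Now $\sum_{r=1}^n(rn)^{-1/2}\le2$. It follows that $\gamma\ell_n\le\ell_0\le\gamma^{-1}\ell_n$ with $\gamma=e^{-2C}$, and this implies (2.3). ∎

*Remarks.* In the first two remarks $n$ is even, and the space $\{0,1\}$ carries the uniform measure.

(i) The comparison cannot be improved to convergence in total variation, or to $\gamma=1$, by any choice of mixture. Let the $X_v\in\{0,1\}$ be independent, half with mean $1/4$ and half with mean $3/4$. The probability of $|\sum X_v-n/2|>tn^{1/2}$ tends to $P(|N(0,3/16)|>t)$. Under any mixture of independent identically distributed samples, its lower limit is at least $P(|N(0,1/4)|>t)$. Letting $t\to\infty$ shows that $\gamma\le3/4$ in this example.

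(ii) Neither (b) nor either bound in (a) can be omitted. Every mixture on $\{0,1\}^n$ gives probability $O(n^{-1/2})$ to the event $\sum x_v=n/2$. This event has probability bounded away from zero when $q(x)\propto\exp\{-|\sum x_v-n/2|\}$, which satisfies (a). It has probability one for the deterministic alternating sequence, for which only the lower bound in (a) fails.

As for the upper bound, divide $[0,1]$ into $n$ equal intervals $I_v$, and take the $X_v$ independent with Lebesgue densities $(1+n1_{I_v})/2$. The proportion of empty intervals tends to $e^{-1/2}/2<e^{-1}$. For independent identically distributed observations, its expectation is at least $(1-1/n)^n$ by convexity, and its variance is $O(1/n)$.

(iii) Hypothesis (G) does not imply a latent representation of the kind used in [10]. Consider independent pairs with density $1+\frac12\operatorname{sgn}(y-x)$ on $[0,1]^2$. If the members of a pair were conditionally independent, with conditional densities bounded in $L_2$, this density would be the kernel of a trace class operator. But its $j$th singular value is of order $1/j$.

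(iv) The theorem remains true if every observation is passed independently through the same Markov kernel, since the noise can be integrated into $F$. Hidden fields, and regression with a design satisfying (G), are thus covered. Under (2.1) the theorem also applies to the variables $(X_{2i-1},X_{2i})$ on $E^2$, with $2\beta$ in place of $\beta$. This covers estimates of joint and transition densities based on non-overlapping pairs.

## 3. Consistent estimation and rates of convergence

Let $\mathcal F$ be a convex class of densities containing all the $f_v(\cdot|x)$. Then $\xi\in\mathcal F$. Let $\theta$ map $\mathcal F$ into a separable metric space with distance $\rho$, and assume that $x\mapsto\theta(\xi_x)$ is measurable. We write $P_g$ for independent sampling from $g$.

THEOREM 3.1. *Transfer of error bounds. Let (G) hold. Let $\theta_n$ be a symmetric estimate based on $n$ observations, and $\theta_N'$ any estimate based on $N\le Ln$ observations. Suppose that, for all $g\in\mathcal F$,*

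$$P_g\{\rho(\theta_n,\theta(g))>\varepsilon\}\le\delta,\qquad P_g\{\rho(\theta_N',\theta(g))>\varepsilon'\}\le\delta .$$

*Then*

$$P\{\rho(\theta_n(X),\theta(\xi))>\varepsilon+2\varepsilon'\}\le e^2(2\delta)^\gamma+\delta . \tag{3.1}$$

*In particular, one may take $N=n$, $\theta_N'=\theta_n$ and $\varepsilon'=\varepsilon$.*

PROOF. Let $F(x;w)$ be the indicator of $\rho(\theta_n(x),\theta_N'(w))>\varepsilon+\varepsilon'$. Conditioning on $X$ gives $EF(Y;W)\le2\delta$. By Theorem 2.1, $EF(X;W)\le e^2(2\delta)^\gamma$. Also $\rho(\theta'_N(W),\theta(\xi))\le\varepsilon'$ except with probability at most $\delta$. The triangle inequality gives (3.1). ∎

From now on, limits refer to a sequence of models satisfying (G) with the same $M$.

COROLLARY 3.1. *Let the estimates $\theta_n$ be symmetric, and let the convex class $\mathcal F$ contain the conditional densities for every $n$.*

(i) *If $\rho(\theta_n,\theta(g))$ is $O_P(\varepsilon_n)$, or $o_P(\varepsilon_n)$, under $P_g$ uniformly on $\mathcal F$, then the same is true of $\rho(\theta_n(X),\theta(\xi))$.*

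(ii) *If $\rho(\theta_n,\theta(g))\le(c+o_P(1))n^{-a}$ under $P_g$ uniformly on $\mathcal F$, where $a>0$, then $\rho(\theta_n(X),\theta(\xi))\le(c+o_P(1))n^{-a}$, with the same constant $c$.*

PROOF. For (i), take $N=n$ in (3.1). For (ii), take $N=Ln$ and $\theta_N'=\theta_N$. This gives the constant $c(1+2L^{-a})$ for every integer $L\ge1$. ∎

Nothing is assumed about the form of the estimate. It may involve a data-driven bandwidth, a shape constraint or a posterior distribution. By (3.1), exponentially small error probabilities also remain exponentially small.

Suppose now that the nonrandom density $p$ is to be estimated, so that $\theta(g)=g$. An estimate with uniform rate $O_P(\varepsilon_n)$, as in (i), satisfies

$$\rho(\theta_n(X),p)=\rho(\xi,p)+O_P(\varepsilon_n).$$

Thus it attains the rate $\varepsilon_n$ for $p$ if and only if $\rho(\xi,p)=O_P(\varepsilon_n)$. The additional error caused by dependence is the same for all such estimates. In the norm $\|\cdot\|_\mu$ of $L_2(\mu)$,

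$$E\|\xi-p\|_\mu^2\le\chi_n/n,\qquad\text{where}\quad \chi_n=n\sup_z\operatorname{Var}\xi(z). \tag{3.2}$$

The sequence $\chi_n$ is bounded whenever the covariances of the variables $f_v(z|X)$ are uniformly summable. In that case the mixture can be dispensed with.

THEOREM 3.2. *Contiguity. Under (G), if $n^{1/2}\|\xi-p\|_\mu$ is bounded in probability, then the law of $X$ and the law $P_p$ are mutually contiguous on permutation invariant events. If the conditional densities lie in linear spaces of bounded dimension, this condition is also necessary.*

PROOF. On the event $\Omega_b=\{n\|\xi-p\|_\mu^2\le b\}$, both likelihood ratios between $P_\xi$ and $P_p$ have second moment at most $e^{Mb}$. The Schwarz inequality therefore gives

$$P(\Omega_b)\,e^{-Mb}P_p(B)^2\le P(Y\in B)\le P(\Omega_b^c)+[e^{Mb}P_p(B)]^{1/2}.$$

Hence the law of $Y$ and $P_p$ are mutually contiguous, and Theorem 2.1 applies.

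Conversely, let $g$ belong to an orthonormal basis of the linear space in question. The statistic $n^{-1/2}\sum_v[g(x_v)-\int gp\,d\mu]$ has mean zero and variance at most $M$ under $P_p$. By contiguity it is bounded in probability at $x=X$, and by Theorem 2.1 also at $x=Y$. The variable $n^{-1/2}\sum_i[g(Y_i)-\int g\xi\,d\mu]$ has second moment at most $M$. On subtracting, we find that $n^{1/2}\int g(\xi-p)\,d\mu$ is bounded in probability. It remains to sum the squares over the basis. ∎

## 4. Local statistics and asymptotic normality

We call $F$ *local to* $A\in\mathcal E$ if it depends on its first $n$ arguments only through the unordered list of those which lie in $A$. For such functions, when $A$ is small, the two expectations in (2.3) are nearly equal.

THEOREM 4.1. *Local approximation in total variation. Let (G) hold, let $0\le F\le1$ be local to $A$, and put $\alpha=\mu(A)>0$. Then*

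$$|EF(X;W)-EF(Y;W)|\le C\alpha^{1/2}\log(e/\alpha).$$

PROOF. We may suppose that $M\alpha\le1/2$. For $r\le\alpha n$, use (2.5) with $k=2$. These steps contribute at most $C\alpha^{1/2}$ to $|H_0-H_n|$. For $r>\alpha n$, part (iii) of Theorem 1 in the appendix gives $|H_{r-1}-H_r|\le C\alpha^{1/2}/r$. Summation completes the proof. ∎

To illustrate, let $E=[0,1]^d$ with Lebesgue measure, and let $x$ be an interior point. Let $K$ be bounded and measurable, with compact support and $\int K=1$. Put $K_n(y)=K((x-y)/h)$ and

$$p_n(x)=(nh^d)^{-1}\sum_vK_n(X_v),\qquad \bar p_n(x)=h^{-d}\int K_n\xi\,d\mu .$$

COROLLARY 4.1. *Asymptotic normality. Under (G), if $h\to0$ and $nh^d\to\infty$, then*

$$\mathcal L\Big\{nh^d[p_n(x)-\bar p_n(x)]\Big/\Big[\sum_vK_n^2(X_v)\Big]^{1/2}\Big\}\to N(0,1). \tag{4.1}$$

*If also $\chi_nh^d\to0$, then $\bar p_n(x)$ may be replaced by $Ep_n(x)$.*

PROOF. With $Y$ in place of $X$, and the same centering, (4.1) follows by conditioning on $X$. Indeed, the central limit theorem and the law of large numbers apply uniformly to densities between $M^{-1}$ and $M$. The denominator is then of exact order $(nh^d)^{1/2}$ with probability tending to one. By Theorem 4.1 the same is true of the denominator formed from $X$.

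Take $N=Ln$, and replace $\int K_n\xi\,d\mu$ by $N^{-1}\sum_jK_n(W_j)$ in both statistics. The change in either numerator has second moment at most $L^{-1}Mnh^d\int K^2$. For fixed $L$, the total variation distance between the laws of the two modified statistics tends to zero, by Theorem 4.1. Letting first $n\to\infty$ and then $L\to\infty$ proves (4.1).

Finally, $E\bar p_n(x)=Ep_n(x)$ and $\operatorname{Var}\bar p_n(x)\le(\int|K|)^2\chi_n/n$, which gives the last assertion. ∎

That conditional centering can take the place of mixing in a central limit theorem for sums is known from Comets and Janžura [4]. Theorem 4.1 applies equally to nonlinear and discontinuous local statistics.

## Appendix

Here we prove the one-step estimates used above. The observations are replaced one at a time, as in Lindeberg's method (see [2] for an exchangeable version). A single replacement changes the density of one point by an amount of order $r^{-1/2}$. The symmetry of $F$ lets us spread this change over the other points, which gains a further factor $n^{-1/2}$. Hiding one point among independent ones is a device also used in [1]. When $r$ is small there are too few independent points, and the change must be spread over the interacting observations themselves.

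Throughout, $k\ge2$ and $\|\cdot\|_k$ is the $L_k$ norm of a random variable. For martingale differences $D_i$ we use, also conditionally, the inequality [14]

$$\Big\|\sum_iD_i\Big\|_k^2\le k\sum_i\|D_i\|_k^2 . \tag{1}$$

LEMMA 1. *Let $T=\{v_1,\dots,v_r\}$ be a sample without replacement from $\{1,\dots,n\}$.*

(i) *For real numbers $t_v$ with average $\bar t$,*

$$\Big\|r^{-1}\sum_{v\in T}t_v-\bar t\Big\|_k\le2(k/r)^{1/2}\Big(n^{-1}\sum_v|t_v|^k\Big)^{1/k}.$$

(ii) *If $r\le n/2$, and the matrix $(d_{vw})$ has zero row and column sums and entries of modulus at most one, then $\|\sum_{v,w\in T}d_{vw}\|_k\le Ckr$.*

PROOF. By Theorem 4 of [13], the expectation of a convex function of the sample sum does not decrease if we sample with replacement instead. Thus (i) follows from (1).

For (ii), we may symmetrize the matrix. Put $Q_j=\sum_{i,l\le j}d_{v_iv_l}$ and $B_j=\sum_{i<j}d_{v_iv_j}$. Given $v_j$, the indices $v_1,\dots,v_{j-1}$ are sampled from a population over which the average of $d_{v v_j}$ has modulus at most $1/(n-1)$. Hence (i) gives $\|B_j\|_k\le C(kr)^{1/2}$ for $j\le r$. Since the row sums vanish,

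$$E(B_j|v_1,\dots,v_{j-1})=-Q_{j-1}/(n-j+1).$$

Consequently

$$Q_j=\Big(1-\frac2{n-j+1}\Big)Q_{j-1}+D_j+d_{v_jv_j},$$

where the $D_j$ are martingale differences with $\|D_j\|_k\le C(kr)^{1/2}$. Thus $Q_r$ is a sum of the variables $D_j+d_{v_jv_j}$ with nonrandom weights in $[0,1]$. Now apply (1). ∎

The next lemma is a form of Chatterjee's inequality [3]. It requires no decay of dependence.

LEMMA 2. *Let $U(X)=\sum_ug_u(X)$, where $|g_u|\le a$ and $E(g_u(X)|X_w,\ w\ne u)=0$. Suppose that changing the $u$th coordinate changes $U$ by at most $b_u$. Then $\|U\|_k^2\le2ka\sum_ub_u$.*

PROOF. Put $\varphi(t)=|t|^{k-1}\operatorname{sgn}t$. Let $U'$ be the value of $U$ after $X_u$ has been redrawn independently from its conditional law. Then $U'$ has the law of $U$, and $E[g_u(X)\varphi(U')]=0$. By the mean value theorem,

$$E[g_u\varphi(U)]=E[g_u\{\varphi(U)-\varphi(U')\}]\le2kab_uE|U|^{k-2}.$$

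Sum over $u$ and use $E|U|^{k-2}\le\|U\|_k^{k-2}$. ∎

THEOREM 1. *Let (G) hold, let $F$ be as in Theorem 2.1, and define $H_r$ by (2.4). Then, for $1\le r\le n$:*

(i) $C^{-1}H_r\le H_{r-1}\le CH_r$;

(ii) $|H_{r-1}-H_r|\le Ck(rn)^{-1/2}H_r^{1-1/k}$ *for all $k\ge2$;*

(iii) *if $F$ is local to $A$ and $M\mu(A)\le1/2$, then $|H_{r-1}-H_r|\le C\mu(A)^{1/2}/r$.*

PROOF. Fix $r$. Put $T=\{v_1,\dots,v_r\}$, let $S$ be its complement, and write

$$V=(V_1,\dots,V_s)=(Y_1,\dots,Y_{r-1},W_1,\dots,W_N),\qquad Z=Y_r .$$

Here $s\le(L+1)n$. Define

$$G(z)=F(X_S,Y_1,\dots,Y_{r-1},z;W).$$

Given $T$, the index $v_r$ is uniform on $T$. Hence

$$H_r=EG(Z)=E\int G\xi\,d\mu,\qquad H_{r-1}=E\Big[r^{-1}\sum_{v\in T}G(X_v)\Big].$$

*The change in one density.* Abbreviate $f_v(z|X)$ to $f_v(z)$, and set

$$a_v(z,y)=\frac{\xi_{X^{v,z}}(y)}{\xi(y)}-1,\qquad R_v(z)=\prod_{j=1}^s[1+a_v(z,V_j)],\qquad \lambda_v(z)=\sum_{j=1}^sa_v(z,V_j).$$

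By (G), both $1+a_v$ and its reciprocal are at most $1+M^2/n$. Therefore $C^{-1}\le R_v\le C$, $|\lambda_v|\le C$ and $\log R_v=\lambda_v+O(1/n)$. It follows that

$$R_v(z)=1+\lambda_v(z)+O(\lambda_v^2(z)+n^{-1}). \tag{2}$$

Moreover $\int a_v(z,y)\xi(y)\,\mu(dy)=0$. For each $z$, conditionally on $X$, (1) and (2) thus give

$$\|\lambda_v(z)\|_k+\|R_v(z)-1\|_k\le C(k/n)^{1/2}. \tag{3}$$

By Bayes' formula, the density of $X_v$ given $V$, $T$ and the other coordinates of $X$ is $f_vR_v/\int f_vR_v\,d\mu$. When $v\in T$, the function $G$ is determined by these conditioning variables. So

$$H_{r-1}=E\int G\eta\,d\mu,\qquad \eta=r^{-1}\sum_{v\in T}\frac{f_vR_v}{\int f_vR_v\,d\mu}.$$

Since $C^{-1}\le\eta/\xi\le C$, this proves (i).

On inserting (2) in the numerator and denominator, we obtain $\eta-\xi=\psi_1+\psi_2+\psi_3$, where

$$\psi_1(z)=r^{-1}\sum_{v\in T}f_v(z)-\xi(z),\qquad \psi_2(z)=\sum_{j=1}^sb(z,V_j),$$

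$$b(z,y)=r^{-1}\sum_{v\in T}f_v(z)\Big[a_v(z,y)-\int f_v(z')a_v(z',y)\,\mu(dz')\Big],$$

$$|\psi_3(z)|\le Cr^{-1}\sum_{v\in T}\Big[\lambda_v^2(z)+\int\lambda_v^2\,d\mu+n^{-1}\Big]. \tag{4}$$

Each $\psi_i$ has integral zero. The functions $\psi_1$ and $b$ depend only on $(X,T)$, and

$$|b|\le C/n,\qquad\int b(z,y)\,\mu(dz)=0,\qquad\int b(z,y)\xi(y)\,\mu(dy)=0. \tag{5}$$

Put $I_i=E\int G\psi_i\,d\mu$, so that $H_{r-1}-H_r=I_1+I_2+I_3$. We shall represent each term in the form

$$I_i=E[G(Z)\sigma_i],\qquad\|\sigma_i\|_k\le Ck(rn)^{-1/2}. \tag{6}$$

As $0\le G\le1$, Hölder's inequality then proves (ii).

*The term $I_3$.* Take $\sigma_3=\psi_3(Z)/\xi(Z)$. Condition on $(X,T,Z)$, and use (4), Minkowski's inequality, and (3) with exponent $2k$. This gives $\|\sigma_3\|_k\le Ck/n$, which suffices.

*The term $I_2$.* Given $(X,T)$, all the $Y_i$ and $W_j$ are independent with density $\xi$, and $G(Z)$ is symmetric in $Y_1,\dots,Y_r$. We may therefore average $\psi_2(Z)/\xi(Z)$ over the $r$ choices of the distinguished variable. With $\tilde b(z,y)=b(z,y)/\xi(z)$, this yields

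$$\sigma_2=r^{-1}\sum_{i=1}^r\Big[\sum_{j<i}\tilde b(Y_i,Y_j)+\sum_{j=1}^N\tilde b(Y_i,W_j)\Big]+r^{-1}\sum_{i=1}^r\ \sum_{i<j\le r}\tilde b(Y_i,Y_j).$$

By (5), the first outer sum is a sum of martingale differences in increasing $i$, and the second in decreasing $i$. Given $(X,T,Y_i)$, each difference is a sum of at most $s$ independent centered variables. Applying (1) twice gives

$$\|\sigma_2\|_k\le Ck(s/r)^{1/2}\Big(E\iint|b|^k\,d\mu\,d\mu\Big)^{1/k}\le Ck(rn)^{-1/2}. \tag{7}$$

*The term $I_1$ when $r>n/2$.* For every $r$, the same symmetry allows us to take $\sigma_1=r^{-1}\sum_{i\le r}\psi_1(Y_i)/\xi(Y_i)$. Apply (1), and then Lemma 1(i) conditionally on $(X,Y_1)$. We get

$$\|\sigma_1\|_k\le C(k/r)^{1/2}\|\psi_1(Y_1)\|_k\le Ck/r. \tag{8}$$

This proves (6) when $r>n/2$.

*The term $I_1$ when $r\le n/2$.* Put $m=n-r\ge n/2$, and write $\psi_1(z|x)$ to display the dependence on the configuration. For fixed $T$, the expectation defining $I_1$ is the integral of

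$$G(z)\,\psi_1(z|x)\,q(x)\prod_j\xi_x(V_j)$$

over $(x,V,z)$ with respect to a power of $\mu$. For $w\in S$, interchange the variables of integration $x_w$ and $z$. The value of $G(z)$ is unchanged, by the symmetry of $F$. Also

$$q(x^{w,z})/q(x)=f_w(z|x)/f_w(x_w|x).$$

Averaging over $w\in S$, we find that $I_1=E[G(Z)\tau(Z)/\xi(Z)]$, where

$$\tau(z)=m^{-1}\sum_{w\in S}R_w(z)\,\frac{f_w(z|X)}{f_w(X_w|X)}\,\psi_1(X_w|X^{w,z}). \tag{9}$$

Since $M^{-1}\le\xi\le M$, it is enough to show that $\|\tau(z)\|_k\le Ck(rn)^{-1/2}$ for each fixed $z$.

Given $X$, the variable $R_w(z)-1$ depends only on $V$, and $\psi_1(X_w|X^{w,z})$ only on $T$. They are therefore conditionally independent. By (3) and Lemma 1(i), their product has norm at most $Ck(rn)^{-1/2}$. After taking absolute values, we may extend the sum of these products to all $w$. As $n/m\le2$, replacing $R_w(z)$ by $1$ in (9) causes an error of the required order.

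To treat what remains, define for all $v,w$

$$g_{vw}=\frac{f_w(z|X)}{f_w(X_w|X)}\,[f_v(X_w|X^{w,z})-1].$$

These variables are bounded by $C$ and do not depend on $T$. Let a dot denote averaging over an index from $1$ to $n$, and put

$$d_{vw}=g_{vw}-g_{v\cdot}-g_{\cdot w}+g_{\cdot\cdot}.$$

This matrix has zero row and column sums. The remaining part of (9) is therefore

$$\frac1{mr}\sum_{v\in T,\,w\in S}(g_{vw}-g_{\cdot w})=-\frac1{mr}\sum_{v,w\in T}d_{vw}+\Big(r^{-1}\sum_{v\in T}g_{v\cdot}-g_{\cdot\cdot}\Big).$$

Applying both parts of Lemma 1 conditionally on $X$, we see that its norm is at most

$$Ck/n+2(k/r)^{1/2}\max_v\|g_{v\cdot}\|_k. \tag{10}$$

Fix $v$. Neither $f_w(z|X)$ nor $X^{w,z}$ depends on $X_w$, and so

$$E(g_{vw}|X_u,\ u\ne w)=f_w(z|X)\int[f_v(y|X^{w,z})-1]\,\mu(dy)=0 .$$

Changing $X_u$ changes $g_{vu}$ by at most $C$. For $w\ne u$, it changes $g_{vw}$ by at most $C(c_{wu}+c_{vu})$. By the bound on the column sums in (G), it changes $\sum_wg_{vw}$ by at most $b_u=C(1+nc_{vu})$. By the bound on the row sums, $\sum_ub_u\le Cn$. Lemma 2 now gives

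$$\|g_{v\cdot}\|_k\le C(k/n)^{1/2}.$$

Together with (10), this establishes (6), and hence (ii).

*Local functions.* Under the assumptions of (iii), $G$ is constant on $A^c$, and $\int_{A^c}\xi\,d\mu\ge1/2$. For a function $u$ of integral zero, put

$$u^A=u1_A-\frac{\int_Au\,d\mu}{\int_{A^c}\xi\,d\mu}\,\xi1_{A^c}.$$

Then $\int u^A\,d\mu=0$ and $\int Gu^A\,d\mu=\int Gu\,d\mu$. Moreover,

$$\int|u^A|^j\,d\mu\le C\int_A|u|^j\,d\mu,\qquad j=1,2.$$

We may thus replace each $\psi_i$ by $\psi_i^A$ without changing $I_i$. Write $\alpha=\mu(A)$.

By (3) and (4), $E|\psi_3(z)|\le C/n$ for each $z$, and so $|I_3|\le C\alpha/n$.

In $\psi_2^A$, the kernel $b(\cdot,y)$ is replaced by $b(\cdot,y)^A$. The new kernel retains both centering properties in (5), and the integral of its square is at most $C\alpha/n^2$. The first inequality of (7), with $k=2$, gives $|I_2|\le C\alpha^{1/2}(rn)^{-1/2}$.

Finally, $E\psi_1^2(z)\le C/r$ for each $z$, whence $\|\psi_1^A(Y_1)\|_2\le C(\alpha/r)^{1/2}$. The first inequality of (8), which holds for every $r$, gives $|I_1|\le C\alpha^{1/2}/r$.

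Adding the three bounds proves (iii). ∎

## REFERENCES

[1] B. Balle, J. Bell, A. Gascón and K. Nissim, "The privacy blanket of the shuffle model," *Advances in Cryptology, CRYPTO 2019*, 638-667.

[2] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, 34 (2006), 2061-2076.

[3] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, 138 (2007), 305-321.

[4] F. Comets and M. Janžura, "A central limit theorem for conditionally centred random fields with an application to Markov fields," *J. Appl. Probab.*, 35 (1998), 608-621.

[5] Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti, "Learning from weakly dependent data under Dobrushin's condition," *Proc. 32nd Conference on Learning Theory* (2019), 914-928.

[6] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, 8 (1980), 745-764.

[7] R. L. Dobrushin, "The description of a random field by means of conditional probabilities and conditions of its regularity," *Theory Probab. Appl.*, 13 (1968), 197-224.

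[8] R. L. Dobrushin and B. Tirozzi, "The central limit theorem and the problem of equivalence of ensembles," *Comm. Math. Phys.*, 54 (1977), 173-192.

[9] A. E. Gelfand and A. F. M. Smith, "Sampling-based approaches to calculating marginal densities," *J. Amer. Statist. Assoc.*, 85 (1990), 398-409.

[10] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341 (2024).

[11] Z. Harchaoui, L. Liu and S. Pal, "Asymptotics of entropy-regularized optimal transport via chaos decomposition," arXiv:2011.08963 (2020).

[12] J. D. Hart, "Some automated methods of smoothing time-dependent data," *J. Nonparametr. Statist.*, 6 (1996), 115-142.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 58 (1963), 13-30.

[14] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, 22 (2009), 146-163.

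[15] P. M. Robinson, "Nonparametric estimators for time series," *J. Time Ser. Anal.*, 4 (1983), 185-207.

[16] G. G. Roussas, "Nonparametric estimation in Markov processes," *Ann. Inst. Statist. Math.*, 21 (1969), 73-87.

[17] L. T. Tran, "Kernel density estimation on random fields," *J. Multivariate Anal.*, 34 (1990), 37-53.

[18] S. Yakowitz, "Nonparametric density and regression estimation for Markov sequences without mixing assumptions," *J. Multivariate Anal.*, 30 (1989), 124-136.
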